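\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\no}{\nonumber}
\allowdisplaybreaks

\begin{document}
\title{How Far Ahead Should the Optimal Control Method Look?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Wang minimize a function by following the solution of an optimal
control problem (OCP). We ask how much the $k$-th iterate of this solution
gains from a horizon of $n\ge k$ steps. Let $D$ be the initial distance to a
minimizer, measured with the control weight matrix. We prove that the
worst-case objective error over all convex functions is exactly
$D^2/(2k(2n+1-k))$ when $n\le 5k/2-1$, and that it lies between $D^2/(8k^2)$ and
$D^2/(8k^2-4k)$ for every longer horizon. Thus looking ahead improves the
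guarantee by a factor that tends to four, and the improvement essentially stops
at $n=5k/2$. For $k\ge2$ the range of the exact formula cannot be enlarged.
\end{abstract}

\section{Introduction}

The iterates of an optimization algorithm can be viewed as the states of a
control system whose inputs are the steps. Xu, Guo, Wang and Zhang \cite{xu} and
Zhang and Wang \cite{zw} choose these inputs by solving an optimal control
problem (OCP), in which the accumulated objective is traded against the control
energy. Each step is then proportional to the sum of all \emph{future}
gradients, so every iterate depends on the horizon. For an explicit
approximation of this rule, it is shown in \cite{zw} that the local contraction
factor at a nondegenerate minimizer decreases geometrically with the horizon.
This raises a global question about the OCP itself. If only $k$ steps will be
taken, how much is gained by planning $n>k$ steps, and is there a horizon beyond
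which planning stops paying?

The closest earlier result that we know is due to Casgrain and Kratsios
\cite{ck}, who study the same cost under the name of regret. For the infinite
horizon and a differentiable, strictly convex objective, they bound the $k$-th
stage cost by $D^2/k^2$ for all but finitely many $k$, where $D$ is the weighted
initial distance to a minimizer. They remark that their technique also applies
to finite horizons. The optimality condition of the OCP is a second-order
difference inclusion of the type introduced by Moro\c{s}anu \cite{mor}, whose
asymptotic behavior is studied in \cite{kha,ks}. Exact worst cases are known for
many causal methods through performance estimation \cite{dt,thg,jgr}, which has
recently also been applied to perturbed linear-quadratic control \cite{cbh}. To
our knowledge, no sharp bound has been given for an iterate of the OCP at a
given horizon $n\ge2$.

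In this paper, we determine the worst-case error of the $k$-th iterate over all
convex functions. It equals $D^2/(2k(2n+1-k))$ if $5k\ge 2n+2$, and otherwise it
equals $D^2/(8k^2)$ up to a factor of at most $2k/(2k-1)$. No smoothness is
assumed and no index is excluded. As in \cite{dt,thg}, the upper bound is a
weighted sum of subgradient inequalities. The difficulty is that two different
trajectories are nearly extremal when $n$ is close to $5k/2$, and the weights
must be nearly tight for both. We obtain such weights in closed form from a
quadratic spline attached to the trajectory.

Section II gives the basic properties of the optimal trajectory and settles the
last iterate. Section III treats all iterates, and Section IV concludes.

\section{Describe the optimal trajectory by using convexity}

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex,
with a minimizer $x_*$. For a positive definite matrix $R$ and a given $x_0$,
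consider the OCP
\begin{align}
\min_u\ \sum_{i=0}^{n-1}\Big[f(x_{i+1})+\tfrac12u_i^\top Ru_i\Big]
\quad\mbox{subject to } x_{i+1}=x_i+u_i. \label{ocp}
\end{align}
This is the problem of \cite{zw} with terminal time $N=n-1$ and without the
constant $f(x_0)$. We include the factor $\frac12$, as in \cite{xu}, so that for
differentiable $f$ the solution obeys the update relation
$x_{k+1}=x_k-R^{-1}\sum_{i=k+1}^{n}\nabla f(x_i)$ of \cite{zw}. The cost is
strongly convex in $u$, so the solution exists and is unique. For $1\le k\le n$,
define
\begin{align}
W(k,n)=\sup\frac{f(x_k)-f(x_*)}{D^2},\qquad D^2=(x_0-x_*)^\top R(x_0-x_*),
\end{align}
where the supremum is over $d$, $R$, $f$, $x_*$ and $x_0\ne x_*$.

After the substitution $x\mapsto R^{1/2}(x-x_*)$, we may and do assume that
$R=I$, $x_*=0$ and $f(x_*)=0$. Put
\begin{align*}
x_{n+1}=x_n,\quad p_i=x_{i-1}-x_i,\quad g_i=p_i-p_{i+1},\quad F_i=f(x_i),\quad
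T_j=\tfrac12j(j+1).
\end{align*}
A trajectory solves \eqref{ocp} if and only if
\begin{align}
g_i=x_{i-1}-2x_i+x_{i+1}\in\partial f(x_i),\qquad i=1,\dots,n. \label{el}
\end{align}
By the subgradient inequality, the following quantities are nonnegative:
\begin{align*}
S_i&=\ip{g_i}{x_i}-F_i, &&1\le i\le n,\\
L_i&=F_i-F_{i+1}-\ip{g_{i+1}}{p_{i+1}}, &&1\le i<n,\\
U_i&=\ip{g_i}{p_{i+1}}-F_i+F_{i+1}, &&1\le i<n.
\end{align*}
Note that $L_i+U_i=\ip{g_i-g_{i+1}}{p_{i+1}}$. Throughout, $\gamma=|g_n|$.

\begin{lemma}\label{lem1}
For $1\le i\le n$,
\begin{align}
|g_i|^2\ge\gamma^2+\sum_{j=i}^{n-1}\frac{2L_j}{n-j},\qquad
F_i\ge F_n+T_{n-i}\gamma^2+\sum_{j=i}^{n-1}(j+1-i)L_j. \label{tail}
\end{align}
\end{lemma}

\begin{proof}
We first show that $i\mapsto|p_i|$ is convex, a standard device for second-order
difference inclusions. Let $\gamma_i=|p_i|-|p_{i+1}|$, so that
$\gamma_n=\gamma$. For $i<n$, the Cauchy--Schwarz inequality gives
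\begin{align*}
0\le L_i\le L_i+U_i=\ip{p_i-2p_{i+1}+p_{i+2}}{p_{i+1}}
\le|p_{i+1}|(\gamma_i-\gamma_{i+1}).
\end{align*}
Hence $\gamma_i\ge\gamma_{i+1}$ if $p_{i+1}\ne0$. If $p_{i+1}=0$, then
$\gamma_i\ge0\ge\gamma_{i+1}$. So $\gamma_1\ge\dots\ge\gamma_n\ge0$ and
$|p_{i+1}|=\sum_{j>i}\gamma_j\le(n-i)\gamma_{i+1}$. Therefore
\begin{align*}
\frac{2L_i}{n-i}\le2\gamma_{i+1}(\gamma_i-\gamma_{i+1})
\le\gamma_i^2-\gamma_{i+1}^2.
\end{align*}
Summing and using $|g_i|\ge\gamma_i$ proves the first inequality.

Next, $\ip{g_n}{p_n}=\gamma^2$ and
$\ip{g_i}{p_i}=|g_i|^2+L_i+U_i+\ip{g_{i+1}}{p_{i+1}}$ for $i<n$. Thus
\begin{align*}
F_i-F_{i+1}=L_i+\ip{g_{i+1}}{p_{i+1}}\ge(n-i)\gamma^2+\sum_{j=i}^{n-1}L_j,
\end{align*}
and another summation proves the second inequality.
\end{proof}

\begin{lemma}\label{lem2}
Let $0\le v\le|x_n|$, $0\le\kappa\le\gamma$ and $v\kappa\le F_n$. For
$1\le i\le n$, the Gram matrix of the vectors $(x_i,p_{i+1},g_i)$ is entrywise
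at least the Gram matrix of the scalars
$(v+T_{n-i}\kappa,\ (n-i)\kappa,\ \kappa)$.
\end{lemma}

\begin{proof}
For $i=n$, use $p_{n+1}=0$ and $\ip{g_n}{x_n}\ge F_n$. Suppose the claim holds
for $i+1$. The relations $p_{i+1}=p_{i+2}+g_{i+1}$ and $x_i=x_{i+1}+p_{i+1}$
have nonnegative coefficients and also hold for the scalars. This proves the
claim for the entries that do not involve $g_i$. For the others, the induction
hypothesis gives
$\ip{g_i}{p_{i+1}}\ge\ip{g_{i+1}}{p_{i+1}}\ge(n-i)\kappa^2$, and
Lemma~\ref{lem1} gives $|g_i|\ge\kappa$ and
$\ip{g_i}{x_i}\ge F_i\ge\kappa(v+T_{n-i}\kappa)$.
\end{proof}

Since $F_n\le\gamma|x_n|$, an admissible choice with $v\kappa=F_n$ is
\begin{align}
v=|x_n|,\qquad \kappa=F_n/|x_n|\quad(\kappa=0\mbox{ if }x_n=0). \label{vk}
\end{align}

\begin{theorem}\label{thm1}
The last iterate satisfies
\begin{align}
F_n\le\frac{D^2}{2n(n+1)},\qquad |g_n|\le\frac{2D}{n(n+1)},
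\end{align}
and both bounds are attained.
\end{theorem}

\begin{proof}
Since $x_0=x_1+p_2+g_1$, Lemma~\ref{lem2} gives $D\ge v+T_n\kappa$. The choice
\eqref{vk} yields $D^2\ge4T_nF_n$, and the choice $(v,\kappa)=(0,\gamma)$ yields
$D\ge T_n\gamma$. For $f(x)=|x|$ on $\mathbb R$, the trajectories
$x_i=T_n+T_{n-i}$ and $x_i=T_{n-i}$ satisfy \eqref{el} with $g_i=1$. They attain
the first and the second bound, respectively.
\end{proof}

\begin{remark}
On a scalar quadratic of curvature $h$, Algorithm 1 of \cite{zw} multiplies the
error by $(R/(R+h))^{T_n}$, as $T_n$ proximal steps of size $R^{-1}$ do.
Theorem~\ref{thm1} is a global counterpart for the exact trajectory, because
$D^2/(4T_n)$ is the exact worst case of $T_n$ such steps on convex functions
\cite{thg}.
\end{remark}

\section{The worst-case rate and convergence analysis}

To reach the intermediate iterates, we attach to step $i$ the parabola
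\begin{align}
X_i(t)=\frac{x_i+x_{i+1}}2-p_{i+1}\big(t-i-\tfrac12\big)
+\frac{g_i}2\big(t-i-\tfrac12\big)^2. \label{par}
\end{align}
It satisfies $X_i(j)=x_j+g_i/8$ for $j=i-1,i,i+1$. Let $e_a(t)=\frac12(t-a)^2$.
For $i<n$, $a=i+\frac12$ and $h_i=g_i-g_{i+1}$, the definitions give
\begin{align}
&X_i=X_{i+1}+h_ie_a,\qquad -\ip{h_i}{X_{i+1}'(a)}=L_i+U_i,\no\\
&\ip{h_i}{X_{i+1}(a)}=S_i-S_{i+1}+\tfrac12(L_i-U_i). \label{jump}
\end{align}
We will construct quadratic forms $Q_a$ on parabolas with $Q_a(e_a)=0$. By
\eqref{jump}, the difference $Q_a(X_i)-Q_a(X_{i+1})$ is then a linear
combination of $S_i$, $S_{i+1}$, $L_i$ and $U_i$.

Fix $2\le k\le n$ and set
\begin{align}
H=\begin{cases}n+\frac12,&5k\ge2n+2,\\ \frac52k-1,&5k\le2n+1,\end{cases}
\qquad K=2k(2H-k). \label{HK}
\end{align}
Our goal is $KF_k\le D^2$. Note that
$k+\frac12\le H\le\min\{n+\frac12,\frac12(5k-1)\}$. Let
$\tau(a)=\frac12(a^2-\frac14)$, so that $\tau(j+\frac12)=T_j$, and define
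\begin{align*}
&b=k+\sqrt{k^2-\tfrac14},\qquad \eta=2k-b,\qquad \Delta=2b^2-K,\qquad
\Gamma=\tfrac12K-\tau(H),\\
&\sigma=\frac{H-b}{2\Gamma+(H-b)^2}=\frac{H-b}{2k^2+2\eta(H-k)},\qquad
m=\min\{n,2k\},\qquad a_*=\min\{H,b\}.
\end{align*}
The two expressions for $\sigma$ agree because $b^2=2kb-\frac14$. This relation
also gives $\eta=1/(4b)<1/15$, $2b^2=8k^2-1-2\eta^2$ and $\tau(b)=b(b-k)$.
Consequently,
\begin{align}
1.96k\le b<2k,\qquad \Delta\ge2k-1.01,\qquad
-\frac1{2k}<\sigma<\frac1{4k}. \label{range}
\end{align}
If $n<2k$, then $a_*=H=n+\frac12<b$ and $\sigma<0$. If $n\ge2k$, then $a_*=b<H$
and $\sigma>0$.

For a polynomial $X$ of degree at most two, with scalar or vector coefficients,
let
\begin{align*}
&\Psi_0(X)=|X(0)-X''/8|^2,\qquad \Psi_1(X)=\Psi_0(X)-2b^2\ip{X''}{X(k)},\\
&\ell(X)=X'(b)+2\sigma X(b).
\end{align*}
With $y=X(b)$, $q=-X'(b)$ and $g=X''$, we have $X(0)-g/8=y+bq+b(b-k)g$ and
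$X(k)=y+(b-k)q+\frac12(b-k)^2g$. Hence
\begin{align}
\Psi_1(X)=|y+bq|^2-2bk\ip gy. \label{psi1}
\end{align}
For $\frac12\le a<b$, write $w=b-a$ and $z=\frac12(a+b)$, and define
\begin{align*}
&\pi(a)=\ell(e_a)=w(1+\sigma w),\qquad \psi(a)=\tau(a)^2-b^2(a-k)_+^2,\\
&\alpha=\psi/\pi^2,\qquad M=2\tau-4\sigma\psi/\pi.
\end{align*}
Here $\pi>0$ by \eqref{range}. For $a\le k$ we have $\psi(a)=\Psi_0(e_a)$. For
$a\ge k$ we have $\psi(a)=\Psi_1(e_a)=w^2(z^2-bk)$ by \eqref{psi1}, and
$z^2\ge ab\ge bk$. Thus $\alpha$ and $M$ extend continuously to $a=b$, with
$\alpha(b)=b(b-k)$ and $M(b)=2b(b-k)$. For $a\in[\frac12,a_*]$, $a\neq k$, put
\begin{align*}
Q_a=\begin{cases}\Psi_0-\alpha(a)|\ell|^2,&a<k,\\
\Psi_1-\alpha(a)|\ell|^2,&a>k,\end{cases}\qquad
c(a)=\begin{cases}M(a),&a<k,\\ M(a)-2b^2,&a>k,\end{cases}\qquad
\lambda=\pi^2\alpha'.
\end{align*}

We need two identities. First, $Q_a(e_a)=0$, and the symmetric bilinear form of
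$Q_a$ satisfies $2Q_a(e_a,1)=c(a)$ and
$2Q_a(e_a,\partial_ae_a)=\psi'-2\alpha\pi\pi'=\lambda(a)$. Since
$X=X(a)-X'(a)\partial_ae_a+X''e_a$, summing over the coordinates gives
\begin{align}
Q_a(X+he_a)-Q_a(X)=\ip h{c(a)X(a)-\lambda(a)X'(a)}. \label{step}
\end{align}
Second, let $X=x+ge_H$ and $\xi=x-\Gamma g$. Then $\ell(X)=2\sigma\xi$ by the
choice of $\sigma$, and
\begin{align*}
X(0)-g/8=\xi+\tfrac12Kg,\qquad X(k)-g/8=x+\tau(H-k)g=\xi+\tfrac14Kg.
\end{align*}
So $\Psi_0(X)=|\xi|^2+K\ip g{X(k)-g/8}$, and for $a>k$,
\begin{align}
Q_a(x+ge_H)+\Delta\big[\ip gx+\tau(H-k)|g|^2\big]+\tfrac14b^2|g|^2
=\big(1-4\sigma^2\alpha(a)\big)|\xi|^2. \label{term}
\end{align}

The next lemma collects all the sign conditions. For $a=i+\frac12$, write
\begin{align*}
\rho_i=\lambda(a)+\tfrac12c(a),\qquad \nu_i=\lambda(a)-\tfrac12c(a),\qquad
\omega_i=\Delta\,(i+1-k)+\frac{b^2}{2(n-i)}.
\end{align*}

\begin{lemma}\label{lem3}
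The following statements hold.
\begin{enumerate}
\item The functions $\alpha$ and $M$ vanish at $\frac12$ and are nondecreasing
on $[\frac12,a_*]$. Moreover, $4\sigma^2\alpha(a_*)\le1$, and $M(a_*)\le K$ if
$n<2k$.
\item We have $\nu_i\ge0$ for $1\le i<m$, and $\rho_i\ge0$ for $1\le i<k$.
\item We have $\rho_i+\omega_i\ge0$ for $k\le i<m$, and $\omega_i\ge bk$ for
$m\le i<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The interval $[\frac12,k]$.} Both functions vanish at $\frac12$ because
$\tau$ does. By \eqref{range}, $\sigma w/\pi=\sigma/(1+\sigma w)\ge-1/(2k-w)
\ge-1/a$. Together with $0\le\tau\le a^2/2$, this gives
\begin{align*}
\lambda=2\tau\Big[a+\frac{\tau(1+2\sigma w)}{\pi}\Big]\ge0,\qquad
\Big(\frac\psi\pi\Big)'=\frac\tau\pi\Big[2a+\frac{\tau(1+2\sigma w)}\pi\Big]\ge0,
\end{align*}
where $\tau$ and $\pi$ are evaluated at $a$. So $\alpha'\ge0$, and
$M'=2a-4\sigma(\psi/\pi)'\ge0$ if $\sigma<0$. If $\sigma>0$, then
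$\pi\ge w\ge0.96k$ and $(1+2\sigma w)/\pi^2\le1/w^2$. Hence
\begin{align*}
4\sigma\Big(\frac\psi\pi\Big)'\le\frac1k\Big[\frac{a^3}w+\frac{a^4}{4w^2}\Big]
\le2a,
\end{align*}
and again $M'\ge0$. For $a=i+\frac12$ with $1\le i<k$, we have $w+1<2k$ and so
$1+\sigma(w+1)>0$. Thus
\begin{align*}
\nu_i=(2a-1)\tau+\frac{2\tau^2}{\pi}\big[1+\sigma(w+1)+\sigma w\big]
\ge\Big(2a-1-\frac{2\tau}a\Big)\tau\ge0,
\end{align*}
and $\rho_i=\nu_i+M(a)\ge0$.

\emph{The interval $[k,a_*]$.} Let
\begin{align}
V=z+\frac{2\sigma(z^2-bk)}{1+\sigma w}=\frac{z+2\sigma b(z-k)}{1+\sigma w}.
\label{V}
\end{align}
From $\alpha=(z^2-bk)/(1+\sigma w)^2$ and $2\tau-2b^2=-2zw-2bk$, we obtain
\begin{align}
&\lambda=w^2V,\qquad c=-2bk-2wV,\qquad
M'=2a+4\sigma\alpha-\frac{4\sigma zw}{1+\sigma w},\no\\
&\rho_i=w(w-1)V-bk,\qquad \nu_i=w(w+1)V+bk. \label{mult}
\end{align}
If $\sigma>0$, then $V\ge z>0$. If $\sigma<0$, the last numerator in \eqref{V}
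is at least $z-2(z-k)>0$. So $\alpha'\ge0$ and $\nu_i\ge0$, which completes 2).

Suppose $\sigma>0$. Then $4\sigma zw\le2k\le2a$, so $M'\ge0$. Also,
$4\sigma^2\alpha(b)\le b(b-k)/(4k^2)<1$.

Suppose $\sigma<0$. Take $a=H$, $x=0$ and $g=1$ in \eqref{term}. Since
$Q_H(e_H)=0$, the left side is positive, so $4\sigma^2\alpha(H)<1$. As
$\pi(H)=-2\sigma\Gamma>0$, it follows that
\begin{align*}
M(H)=2\tau(H)+8\sigma^2\alpha(H)\Gamma\le2\tau(H)+2\Gamma=K.
\end{align*}
Furthermore, $z^2-a^2=\frac14(b-a)(b+3a)\le bk$. Hence
$4|\sigma|\alpha\le2\sqrt\alpha\le2a/(1+\sigma w)$, and
\begin{align*}
(1+\sigma w)M'\ge2a\sigma w+4|\sigma|zw=2|\sigma|wb\ge0.
\end{align*}
This completes 1).

\emph{Statement 3).} Recall that $bk<2k^2$. If $n<2k$, then $K\le2k(3k-1)$, so
$\omega_i\ge\Delta\ge2k^2$. Also $w>1$ for $i<n$, and the claim follows from
\eqref{mult}.

Let $n\ge2k$. For $i\ge2k$, we have $\omega_i\ge(2k-1.01)(k+1)\ge2k^2$. For
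$i=2k-j$ with $1\le j\le k$, we have $w=j-\frac12-\eta$ and
$\rho_i+\omega_i\ge A_j+B_j$, where
\begin{align*}
A_j=w(w-1)V-2k(j-1),\qquad B_j=(\Delta-2k)(k+1-j)+\frac{b^2}{2(n-i)}.
\end{align*}
By \eqref{V}, $\frac32k\le z\le V\le b+b(b-k)/(2k)\le3k$. Since $w\ge j-0.57$,
\begin{align*}
A_1\ge-0.75k,\qquad A_2\ge-1.1k,\qquad A_j\ge1.2k\quad(j\ge3).
\end{align*}
Always $B_j\ge-1.01k$, so it suffices to show that $B_1,B_2\ge1.1k$. If
$5k\le2n+1$, this follows from $\Delta-2k\ge2k-1.01\ge1.1k$. If $5k\ge2n+2$,
then $2(n-i)\le k-2+2j$. Since $b^2\ge3.8k^2$ and $k\ge2$,
\begin{align*}
B_1\ge3.8k-1.01k\ge1.1k,\qquad
B_2\ge\frac{3.8k^2}{k+2}-1.01(k-1)\ge1.1k.
\end{align*}
This proves 3).
\end{proof}

\begin{theorem}\label{thm2}
Let $1\le k\le n$. If $5k\ge2n+2$, then
\begin{align}
W(k,n)=\frac1{2k(2n+1-k)}. \label{short}
\end{align}
If $5k\le2n+1$, then $W(k,n)=\frac18$ for $k=1$, and for $k\ge2$,
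\begin{align}
\frac1{8k^2}<W(k,n)\le\frac1{8k^2-4k}. \label{long}
\end{align}
\end{theorem}

\begin{proof}
\emph{Upper bound for $k=1$.} Theorem~\ref{thm1} covers $n=1$. For $n\ge2$,
Lemma~\ref{lem2} gives $\ip{p_3}{x_2}\ge0$, so
$\ip{p_2}{x_2}\ge\ip{g_2}{x_2}\ge F_2$. Using also $U_1\ge0$,
\begin{align*}
D^2=|x_2+g_1+2p_2|^2\ge8\ip{p_2}{x_2+g_1}\ge8F_1.
\end{align*}

\emph{Upper bound for $k\ge2$.} We must show that $D^2\ge KF_k$, with $K$ as in
\eqref{HK}. Start from $D^2=Q_{1/2}(X_1)$. Since $\alpha$ is nondecreasing,
replacing $Q_{i-1/2}(X_i)$ by $Q_{i+1/2}(X_i)$ does not increase the value when
$i\ne k$. When $i=k$, the old value minus the new one is at least
\begin{align*}
2b^2\ip{g_k}{X_k(k)}=2b^2(F_k+S_k)+\tfrac14b^2|g_k|^2.
\end{align*}
At $i=m$ we use $a_*$ in place of $m+\frac12$. For $1\le i<m$, \eqref{jump} and
\eqref{step} give
\begin{align*}
Q_{i+1/2}(X_i)-Q_{i+1/2}(X_{i+1})
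=c(i+\tfrac12)(S_i-S_{i+1})+\rho_iL_i+\nu_iU_i.
\end{align*}
When these relations are added, the terms in $S_1,\dots,S_m$ sum to
\begin{align*}
\sum_{i=1}^{m-1}\big[M(i+\tfrac12)-M(i-\tfrac12)\big]S_i
+\big[2b^2-M(m-\tfrac12)\big]S_m\ge\big[2b^2-M(a_*)\big]S_m.
\end{align*}
Dropping the terms covered by statement 2) of Lemma~\ref{lem3}, we obtain
\begin{align*}
D^2-KF_k\ge{}&\Delta F_k+\tfrac14b^2|g_k|^2+\sum_{i=k}^{m-1}\rho_iL_i
+\big[2b^2-M(a_*)\big]S_m+Q_{a_*}(X_m).
\end{align*}
Let $\Omega=\Delta(F_n+T_{n-k}\gamma^2)+\frac14b^2\gamma^2$. By
Lemma~\ref{lem1}, the first two terms on the right are together at least
$\Omega+\sum_{i=k}^{n-1}\omega_iL_i$. Statement 3) of Lemma~\ref{lem3} now
yields
\begin{align}
D^2-KF_k\ge\Omega+bk\sum_{i=m}^{n-1}L_i+\big[2b^2-M(a_*)\big]S_m+Q_{a_*}(X_m).
\label{master}
\end{align}

Suppose first that $n<2k$. Then $m=n$, $X_n=x_n+g_ne_H$,
$\tau(H-k)=T_{n-k}$ and $2b^2-M(a_*)\ge\Delta$. Since
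$F_n+S_n=\ip{g_n}{x_n}$, the right side of \eqref{master} is at least the left
side of \eqref{term} with $a=a_*$, $x=x_n$ and $g=g_n$. The latter is
nonnegative by Lemma~\ref{lem3}.

Suppose next that $n\ge2k$. Then $m=2k$, $a_*=b$ and $2b^2-M(b)=2bk$. The
quantity
\begin{align*}
E_i=\ip{g_i}{X_i(t)}-\tfrac12|X_i'(t)|^2-S_i
\end{align*}
does not depend on $t$. We have $E_n=F_n$, and
$E_i-E_{i+1}=\frac12(L_i-U_i)$ by \eqref{jump}. Hence
\begin{align}
2E_m\le2F_n+\sum_{i=m}^{n-1}L_i. \label{energy}
\end{align}
With $y=X_m(b)$ and $q=-X_m'(b)$, formula \eqref{psi1} gives
\begin{align}
Q_b(X_m)+2bkS_m=C_1|y|^2+C_2\ip yq-2bkE_m, \label{Qb}
\end{align}
where $C_1=1-4\sigma^2\alpha(b)\ge0$ and $C_2=2b+4\sigma\alpha(b)>0$. By
\eqref{par},
\begin{align*}
y=x_m+\eta p_{m+1}+\tfrac12(\tfrac12+\eta)^2g_m,\qquad
q=p_{m+1}+(\tfrac12+\eta)g_m,
\end{align*}
and all coefficients are nonnegative. Take $v,\kappa$ from \eqref{vk}. By
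Lemma~\ref{lem2}, $|y|^2\ge\bar y^2$ and $\ip yq\ge\bar y\bar q$, where
\begin{align*}
\bar y=v+\tfrac12\kappa(n+\tfrac12-b)^2,\qquad \bar q=\kappa(n+\tfrac12-b).
\end{align*}
Let $Z=v+\kappa e_H$. Since $b<H\le n+\frac12$, we have $\bar y\ge Z(b)\ge0$ and
$\bar q\ge-Z'(b)\ge0$. Also, $\kappa Z(b)-\frac12Z'(b)^2=\kappa v=F_n$.
Combining \eqref{master}--\eqref{Qb} and using \eqref{psi1} for $Z$, we get
\begin{align*}
D^2-KF_k\ge\Omega+C_1Z(b)^2-C_2Z(b)Z'(b)-2bkF_n=\Omega+Q_b(Z).
\end{align*}
Because $\kappa\le\gamma$ and $0\le\tau(H-k)\le T_{n-k}$, this is at least the
left side of \eqref{term} with $a=b$, $x=v$ and $g=\kappa$. It is therefore
nonnegative.

\emph{Lower bound in \eqref{short}.} Let $f(x)=|x|$ on $\mathbb R$ and
$\Lambda=T_n-T_{n-k}=\frac12k(2n+1-k)$. Since $\Lambda$ increases with $k$ and
$k\ge\frac25(n+1)$, we have $2\Lambda\ge\frac2{25}(n+1)(8n+3)>T_n$. So the
trajectory $x_i=2\Lambda-T_n+T_{n-i}$ is positive and satisfies \eqref{el} with
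$g_i=1$. It has $D=2\Lambda$ and $F_k=\Lambda$, which gives
$W(k,n)\ge1/(4\Lambda)$.

\emph{Lower bound for $5k\le2n+1$.} Here $n\ge2k$. For $f(x)=|x|$, the
trajectory
\begin{align}
x_i=\tfrac12(2k-i)_+^2 \label{exB}
\end{align}
satisfies \eqref{el} with $g_i=1$ for $i<2k$, $g_{2k}=\frac12$, and $g_i=0$
afterwards. It has $D=2k^2$ and $F_k=k^2/2$, so $W(k,n)\ge1/(8k^2)$.

It remains to make this inequality strict for $k\ge2$, in which case
$n\ge2k+1$. Take a small $\beta>0$ with $\varepsilon=k(2k-1)\beta^2\le1$. In
$\mathbb R^2$, let $g=(1,0)$, $G=(2,\beta)$ and
$f(x)=\max\{0,\ip gx,\ip Gx\}$. Define $x_i=(0,-\varepsilon/\beta)$ for $i>2k$,
and
\begin{align*}
x_{2k-j}=(\varepsilon,-\varepsilon/\beta)+j(1+\varepsilon)g+T_{j-1}G,\qquad
0\le j\le2k.
\end{align*}
Then $g_i=G$ for $i<2k$, $g_{2k}=g$, $g_{2k+1}=\varepsilon g$, and $g_i=0$
afterwards. For $i<2k$, we have $\ip G{x_i}>\ip g{x_i}>0$. For $i=2k$, both
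products equal $\varepsilon$. For $i>2k$, we have $\ip G{x_i}<\ip g{x_i}=0$.
Thus \eqref{el} holds. Finally,
\begin{align*}
x_0=\big(4k^2+(2k+1)\varepsilon,\,0\big),\qquad
F_k=2k^2+(2k+1)\varepsilon+T_{k-1}\beta^2.
\end{align*}
So $8k^2F_k-D^2=4k^3(k-1)\beta^2-(2k+1)^2\varepsilon^2$, which is positive for
small $\beta$.
\end{proof}

\begin{remark}
Fix $k$. As $n$ grows from $k$ to $\lfloor5k/2\rfloor-1$, the worst case falls
from $1/(2k(k+1))$ to at most $1/(8k^2-4k)$. No longer horizon reduces it by
more than a further fraction $1/(2k)$. Equivalently, only about the last three
fifths of a planned trajectory have a guarantee that can be improved
substantially by extending the plan. This differs from the local rate in
\cite{zw}, which improves without limit as the horizon grows.
\end{remark}

\begin{remark}
When $5k\le2n+1$, the right side of \eqref{short} is at most $1/(8k^2)$, with
equality only for $5k=2n+1$. Hence \eqref{short} holds if and only if
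$5k\ge2n+2$ or $(k,n)=(1,2)$.
\end{remark}

\begin{remark}
The value \eqref{short} and the lower bound $1/(8k^2)$ remain valid for the
supremum over twice continuously differentiable convex functions. Indeed,
$\sqrt{x^2+\delta^2}$ tends uniformly to $|x|$ as $\delta\to0$, and the optimal
trajectories converge because the cost is strongly convex in $u$.
\end{remark}

Since \eqref{long} is uniform in $n$, it also applies to the infinite horizon.

\begin{theorem}\label{thm3}
Let $(x_i)$ minimize $J=\sum_{i\ge1}[f(x_i)+\frac12|x_i-x_{i-1}|^2]$ for the
given $x_0$. Then $f(x_k)\le D^2/(8k^2-4k)$ for every $k\ge1$. For each $k$,
there is an example with $f(x_k)=D^2/(8k^2)>0$.
\end{theorem}

\begin{proof}
Jumping to $x_*$ shows that $\inf J\le D^2/2$. The optimal cost at horizon $n$
is at most $\inf J$, so for each $i$ the $i$-th states of the finite-horizon
solutions are bounded. By a diagonal argument, a subsequence of these solutions
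converges pointwise. Lower semicontinuity and Fatou's lemma show that the limit
minimizes $J$, and the minimizer is unique by strict convexity. The bound now
follows from Theorem~\ref{thm2} and the lower semicontinuity of $f$. The
trajectory \eqref{exB} is optimal for every $n\ge2k$, and hence for $J$.
\end{proof}

\begin{remark}
The stage cost bounded in \cite{ck} is $F_k+\frac12|p_{k+1}|^2$. Since
$F_i-F_{i+1}\ge\ip{g_{i+1}}{p_{i+1}}\ge\frac12(|p_{i+1}|^2-|p_{i+2}|^2)$, we
have $\frac12|p_{k+1}|^2\le F_k$. So Theorem~\ref{thm3} bounds that stage cost
by $D^2/(4k^2-2k)$ for all $k$, in place of $D^2/k^2$ for all but finitely many
$k$.
\end{remark}

\section{Conclusion}

We have found how the worst-case error of the OCP trajectory on convex functions
depends on the iterate and on the horizon. Uniformly in $n\ge k$,
\begin{align*}
W(k,n)=\frac{1+O(1/k)}{2k\min\{2n+1-k,\ 4k\}},
\end{align*}
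and the error term vanishes when $5k\ge2n+2$. For the guarantee after $k$ steps,
planning about $5k/2$ steps is therefore enough, and every shorter horizon is
strictly worse. For $k\ge2$, we have not identified the exact value inside the
interval \eqref{long}. The results concern the exact solution of the OCP, and
they make no claim about the cost of computing it or about the global behavior
of its explicit approximations.

\end{document}
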